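# The Final Ascent Can Survive Hyperparameter Tuning in Two-Layer Leaky ReLU Networks Trained by Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label noise, the test loss of a neural network can rise again at large width. Xue, Whitecross and Mirzasoleiman called this the *final ascent* and derived it for random feature regression with a fixed ridge. For random features, tuning the ridge is expected to remove it. In this work, we show that tuning need not remove it when both layers are trained. We study two-layer leaky ReLU networks trained by gradient flow from a paired Gaussian initialization. The task is a multi-output regression with orthogonal inputs, one of which is faint and informative. Under sufficiently large noise, narrow networks reach a test loss close to zero, while sufficiently wide networks never do noticeably better than predicting zero. This holds for every choice of the two initialization scales, the two learning rates, the weight decay and the stopping time, under impulse noise on a fixed design. For i.i.d. samples with Gaussian noise, it holds except at exponentially small initialization. Without noise, all these widths learn the task. Finally, with Gaussian noise and a signal carried by one output, a sparse random mask on the output layer restores generalization at large width.

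## 1 Introduction

Much of deep learning practice assumes that a wider network is at least as good as a narrower one, provided both are tuned. Simon et al. (2024) wrote this assumption as a hypothetical theorem. If $\mathcal E(m,\theta)$ is the test loss at width $m$ with hyperparameters $\theta$, then $\min_\theta\mathcal E(m,\theta)$ should decrease with $m$. They established it for random feature regression under a Gaussian universality ansatz, extending Nakkiran et al. (2021).

Xue et al. (2024) found evidence in the opposite direction. With noisy labels, the test loss of their networks eventually increased with width, and randomly removing weights helped. Their theory uses random features and holds the ridge fixed as the width grows. This leaves open whether the final ascent is a cost of width or a symptom of poor tuning. A fully trained network has many ways to avoid fitting noise, including early stopping, weight decay, small initialization and unequal learning rates.

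In this work, we construct a task on which these remedies fail at large width, alone or in combination. The model is a two-layer leaky ReLU network with paired Gaussian initialization, trained by gradient flow. The task has $d+1$ orthogonal inputs, many outputs, and a linear teacher that responds to one input of small norm. The zero predictor has test loss $1$. At a large constant noise-to-sample-size ratio, the tuned test loss is $O(m/d)$ at width $m$, but at least $1-2/d$ at all sufficiently large widths. For impulse noise on a fixed design, the hyperparameters are unrestricted. For i.i.d. Gaussian noise, exponentially small initialization is excluded.

The main difficulty is that the lower bound must hold along the whole trajectory, from the kernel regime to the limit of vanishing initialization. We show that a wide network fits a constant fraction of the noise before it responds to the signal. Weight decay can erase the fitted noise only by erasing the signal too.

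On this task, the results give three messages:

- Tuning initialization, learning rates, weight decay and training time does not substitute for choosing the width.
- Label noise causes the ascent, and a small noise-to-sample-size ratio removes it.
- If the signal is carried by one output, reducing density helps where tuning does not.

## 2 Related Work

**Width and tuning.** The closest works are Xue et al. (2024), Nakkiran et al. (2021) and Simon et al. (2024), whose theory concerns fixed features. Goldt et al. (2019) find an error that grows with width for online SGD at a fixed learning rate. Wide networks can also be poor because their parameterization makes them lazy (Chizat et al., 2019), but the degree of laziness is among the quantities that we tune. Ardeshir et al. (2023) prove that minimum-norm two-layer interpolants are suboptimal for parities. Girardin et al. (2026) derive scaling laws in width and regularization for quadratic networks. We know of no earlier separation between widths that covers gradient flow across initialization scales, weight decays and stopping times.

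**Training dynamics.** Linear networks with small initialization learn modes in order of input–output correlation (Saxe et al., 2014). For whitened inputs, this lets early stopping remove the cost of excess width (Lampinen and Ganguli, 2019). Li et al. (2020) prove that early stopping is robust to label noise on clustered data. In our task, the signal has the largest variance but the smallest correlation.

We use several known ideas. Paired initialization appears in Chizat et al. (2019), and orthogonal inputs in Boursier et al. (2022). The coupling to a mean-field system follows Mei et al. (2018), although we need it uniformly as the initialization vanishes. For narrow networks, we use a fast output layer, as in Marion and Berthier (2023), and the description of rank-constrained critical points due to Baldi and Hornik (1989).

**Neural network density.** Golubeva et al. (2021) observed that wide sparse networks can beat dense ones with as many parameters. Yang et al. (2023) proved generalization bounds that improve under mild random pruning. In the model of Xue et al. (2024), a random mask is equivalent to a larger ridge. Theorem 3.4 gives a setting in which it is not equivalent to retuning.

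## 3 Theoretical Analysis of Fully Trained Two-Layer Networks

We first show that the final ascent persists after tuning, and then turn to density. All proofs are in Appendix A.

### 3.1 Effect of Width: the Final Ascent after Tuning

Let $d\ge2$ and $D=d+1$, and let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^D$. Fix $\varepsilon\in(0,1]$ and a unit vector $v\in\mathbb R^K$. A test input is uniform on $\{\varepsilon e_0,e_1,\dots,e_d\}$. The teacher is the linear map with $f^*(\varepsilon e_0)=\sqrt D\,v$ and $f^*(e_i)=0$ for $i\ge1$. The test loss is
$$\mathbf{Risk}=\mathbb E_x|f(x)-f^*(x)|^2 ,$$
so the zero predictor has risk $1$.

There are $n$ training examples, with labels $y=f^*(x)+\sigma\zeta$ and independent noise vectors $\zeta$. Following Xue et al. (2024), the noise-to-sample-size ratio is $\kappa=\sigma^2D/n$. We consider two sampling models.

- **Gaussian noise.** The inputs are i.i.d. from the test distribution, and $\zeta\sim\mathcal N(0,I_K/K)$.
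- **Impulse noise.** Each input occurs once, $v$ is the first standard basis vector of $\mathbb R^K$, and $\zeta$ is a uniformly random signed standard basis vector.

Let $n_i$ count the occurrences of input $i$, and put $\pi_i=\sqrt{Dn_i/n}$. Let $z_i$ be the sum of their noise vectors divided by $\sqrt{n_i}$. Call the sample **$\delta$-regular** if there are $u_0,\dots,u_d$ such that $v,u_0,\dots,u_d$ are orthonormal and
$$\max_i|\pi_i-1|\le\delta,\qquad \sum_i|z_i-u_i|^2\le\delta^2 .$$
A Gaussian sample is $\delta$-regular with probability $1-O\big(d^2/(\delta^2\min(n,K))\big)$. An impulse sample is $0$-regular with probability at least $1-(d+2)^2/K$ (Appendix A.1).

The network is $f(x)=A\phi(Wx)$, with $W\in\mathbb R^{m\times D}$ and $A\in\mathbb R^{K\times m}$. The activation is $\phi(z)=\max(z,\mu z)$ for a fixed slope $\mu\in(0,1]$. Throughout, the width $m$ is even. The first $m/2$ neurons have independent $\mathcal N(0,\tau_1^2/m)$ input weights and $\mathcal N(0,\tau_2^2/m)$ output weights. The others are copies with negated output weights, so that $f=0$ initially. With $\hat L$ equal to half the mean squared training error, training follows
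$$\dot W=-\eta_1\nabla_W\hat L-\lambda W,\qquad \dot A=-\eta_2\nabla_A\hat L-\lambda A. \tag{1}$$
The hyperparameters are $\tau_1,\tau_2,\lambda\ge0$ and $\eta_1,\eta_2>0$. They may depend on the width and on the sample. By homogeneity, they also absorb any output multiplier. The effective initialization scale is
$$\omega=\left(\frac{\eta_2\tau_1^2+\eta_1\tau_2^2}{\sqrt{\kappa\eta_1\eta_2}}\right)^{1/2}.$$
Large $\omega$ gives the kernel regime, and small $\omega$ gives the feature learning regime. If $\omega=0$, the network stays at zero.

**Theorem 3.1 (wide networks).** *There is a constant $C_\mu$ such that the following holds with $Q=d^{\,C_\mu\log d}$. Let $C_\mu\le\kappa\le D$ and $\varepsilon\le1/Q$, and fix a $\delta$-regular sample. Take any hyperparameters with $\omega>0$ and*
$$\delta\,\big(1+\log_+(1/\omega)\big)\le 1/Q. \tag{2}$$
*With probability at least $1-QK/m$ over the initialization,*
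$$\mathbf{Risk}(t)\ge 1-1/d\qquad\text{for all }t\ge0 .$$

The stopping time may therefore be chosen with knowledge of the test loss. A union bound covers any fixed grid of $o(m/QK)$ hyperparameter settings. Condition (2) is vacuous when $\delta=0$.

**Theorem 3.2 (narrow networks, or small noise).** *There is a constant $C_\mu'$ such that the following holds. Let $0\le\kappa\le D$, and fix a $\delta$-regular sample with $\delta\le\varepsilon^2/(C'_\mu d^4)$. Take any even $m\ge2$, $\eta_1=\eta_2=1$ and $\tau_2=\lambda=0$. For all sufficiently large $\tau_1$, with probability at least $1-1/d$,*
$$\limsup_{t\to\infty}\mathbf{Risk}(t)\le 4\kappa\,\frac{\min(m,2D)}{D}+\varepsilon .$$

For a given sample, let $\mathbf{Risk}^*(m)$ be the infimum of the expected risk over all stopping times and all hyperparameters satisfying (2). The expectation is over the initialization.

**Corollary 3.3 (the tuned final ascent).** *Let $\kappa=C_\mu$, let $d$ be sufficiently large, and let $\varepsilon=1/Q$. For every $\delta$-regular sample with $\delta\le Q^{-3}$,*
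$$\mathbf{Risk}^*(m)=O_\mu(m/d)\ \text{ for all } m,\qquad \mathbf{Risk}^*(m)\ge1-2/d\ \text{ for all } m\ge dQK .$$
*Under impulse noise, this holds with no restriction on the hyperparameters, with probability tending to one as $K\to\infty$. Under Gaussian noise, it holds for tuning over $\log(1/\omega)\le N^{1/4}/Q-1$, with probability tending to one as $N=\min(n,K)\to\infty$.*

**Width Decides Whether Signal and Noise Compete.** The signal sits on a faint input, so it is learned slowly. A narrow network cannot represent both the signal and much of the noise. It eventually gives up some noise to make room for the signal. A wide network has room for all the noise and fits a constant fraction of it first.

**The Ascent Is Caused by Label Noise.** Theorem 3.2 gives a risk of at most $8\kappa+\varepsilon$ at every width. Wide networks therefore learn the same task when the labels are clean, or when the sample is large enough to make $\kappa$ small. This agrees with the role of sample size reported by Xue et al. (2024).

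### 3.2 Beyond Width: Effect of a Random Mask

We now train $f(x)=(A\odot M)\phi(Wx)$ by (1). The mask $M$ is fixed before training and has independent $\mathrm{Bernoulli}(k/m)$ entries.

**Theorem 3.4.** *Consider Gaussian noise, and let $v$ be the first standard basis vector. Fix $\mu,d,\varepsilon,\kappa$ and $\gamma>0$. There are $k$ and $K_0$ with the following property. If $n,K\ge K_0$ and $m\ge K_0K^2$, then for suitable hyperparameters,*
$$\limsup_{t\to\infty}\mathbf{Risk}(t)\le\gamma$$
*with probability at least $1-\gamma$ over the sample, the mask and the initialization.*

**Reducing Density Can Achieve What Tuning Cannot.** Take $d,\varepsilon,\kappa$ as in Corollary 3.3. At the same large width, the dense network has tuned risk close to $1$, while the masked network has risk close to $0$. The mask prevents a neuron from pooling noise across outputs.

## 4 Conclusion and Discussion

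We have shown that label noise can make a wide network trained by gradient flow no better than the zero predictor, even after tuning, on a task that a narrow network solves. The monotonicity in width known for tuned random features thus does not extend to the training rule (1) in general.

The result is a separation on a constructed task. It uses orthogonal inputs and many outputs, and its thresholds are quasi-polynomial in $d$. It does not locate the transition between widths of order $d/\kappa$ and $QK$. It does not cover plain ReLU ($\mu=0$), unpaired initialization, stochastic or adaptive optimizers, or weight decay that varies across layers or over time. For Gaussian noise, we make no claim about initializations smaller than (2) allows. Whether a similar separation holds for scalar outputs remains open.

## A Theoretical Results

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $B^+$ for the pseudoinverse. Constants $C,c>0$ depend only on $\mu$ and may change from line to line. Columns indexed by inputs are numbered from $0$. Differential relations hold almost everywhere.

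### A.1 Regularity of the Two Sampling Models

Under impulse noise, $\pi_i=1$. The sample is $0$-regular if the $D$ corrupted coordinates are distinct and differ from the first. A union bound gives the stated probability.

Under Gaussian noise, $\sum_i\mathbb E(\pi_i^2-1)^2\le D^2/n$. Given positive counts, the columns of $Z=[z_0,\dots,z_d]$ are independent $\mathcal N(0,I/K)$ vectors. Put $Z'=(I-vv^\top)Z$. Then $\mathbb E|Z-Z'|^2=D/K$ and $\mathbb E|Z'^\top Z'-I|^2\le CD^2/K$. When $|Z'^\top Z'-I|<1$, the polar factor of $Z'$ has orthonormal columns perpendicular to $v$, and it is within $|Z'^\top Z'-I|$ of $Z'$. Markov's inequality gives the claim for $\delta\le1/2$.

### A.2 Reduced Form of the Dynamics

Fix $b>0$. Divide $W$ by $(b^2\eta_1/\eta_2)^{1/4}$ and $A$ by $(b^2\eta_2/\eta_1)^{1/4}$, and rescale time and $\lambda$. Then (1) becomes the flow with unit learning rates for
$$L=\tfrac12|R|^2,\qquad R=Y-F,\qquad F=AHX,\qquad H=\phi(W),$$
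where
$$X=\mathrm{diag}(\varepsilon\pi_0,\pi_1,\dots,\pi_d),\qquad Y=b^{-1}\big[\pi_0\sqrt D\,v+\sqrt\kappa z_0,\ \sqrt\kappa z_1,\dots,\sqrt\kappa z_d\big].$$
In terms of the columns $F_i$,
$$\mathbf{Risk}=\frac1D\Big(\big|bF_0/\pi_0-\sqrt D\,v\big|^2+\sum_{i\ge1}|bF_i/\pi_i|^2\Big). \tag{3}$$
Let $\beta$ and $\alpha$ be the rescaled values of $\tau_1$ and $\tau_2$. For $b=\sqrt\kappa$, we have $\alpha^2+\beta^2=\omega^2$.

Define $\Psi=\min(W,W/\mu)$ entrywise and $\chi(z)=\max(z,\mu^2z)$. Then $H=\chi(\Psi)$ and
$$\dot A=RXH^\top-\lambda A,\qquad \dot\Psi=A^\top RX-\lambda\Psi. \tag{4}$$
This holds for any convention $\phi'(0)\in[\mu,1]$. Indeed, at almost every time with $W_{ji}=0$, both $\dot W_{ji}$ and $\dot\Psi_{ji}$ vanish, and hence so does $(A^\top RX)_{ji}$. The system (4) is locally Lipschitz, so the flow is unique. It exists for all time by part (b) below.

**Lemma A.1.** *Let $G=|\dot A+\lambda A|^2+|\dot W+\lambda W|^2$, and let $\Pi$ project onto the column space of $Y$.*

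*(a) We have $\dot L=-G+2\lambda\langle R,F\rangle$ and $G\ge|RXH^\top|^2+\mu^2|A^\top RX|^2$. Also $\langle R,F\rangle\le|Y|^2/4$ and $|R|\le|Y|$.*

*(b) For every vector $e$,*
$$\tfrac d{dt}|W|^2=2\langle R,F\rangle-2\lambda|W|^2,\qquad \tfrac d{dt}|A^\top e|^2=2\langle R^\top e,F^\top e\rangle-2\lambda|A^\top e|^2 .$$

*(c) The energy $\mathcal E=L+\frac\lambda2(|W|^2+|\Pi A|^2)$ is nonincreasing.*

*Proof.* The identities follow from the chain rule and the homogeneity of $F$ in each layer. The bound on $G$ uses $\phi'\ge\mu$. Next, $\langle R,F\rangle\le|R|(|Y|-|R|)$. This is at most $|Y|^2/4$, and it is nonpositive when $|R|\ge|Y|$. Since $R(0)=Y$, we get $|R|\le|Y|$.

For (c), the variables $W$ and $\Pi A$ follow the negative gradient of $\mathcal E$. The remaining part $B=(I-\Pi)A$ contributes $-|\nabla_BL|^2-\lambda|BHX|^2\le0$. ∎

### A.3 Proof of Theorem 3.1

Take $b=\sqrt\kappa$ and $S=D/\kappa\ge1$. By increasing $C_\mu$, we may assume that $d$ is large and that $S/d$ is below any required constant. Write $Y=[y_0,Y_N]$ and $U=[u_1,\dots,u_d]$. Regularity gives
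$$|Y_N-U|\le\delta,\quad |U^\top y_0|\le\delta,\quad |y_0|\le3\sqrt S,\quad |Y|^2\le2d,\quad \|X\|\le2,\quad \|YX\|\le1+C\delta .$$

We work on the event
$$\text{all $K$ singular values of }A(0)\text{ lie in }[\alpha/2,2\alpha],\quad \sigma_{\min}(H(0))\ge\mu\beta/2,\quad |W(0)|^2\le2D\beta^2. \tag{5}$$
It has probability at least $1-Cd^2K/m$. For the first condition, we use that the singular values of a standard Gaussian $p\times K$ matrix, $p\ge K$, lie within $\sqrt K+s$ of $\sqrt p$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). The other two follow from Chebyshev's inequality, since $\mathbb E\,H(0)^\top H(0)\succeq\mu^2\beta^2I$.

Call the network **silent** if $|F_0|\le1/(4d)$. By (3), a silent network has risk at least $1-1/d$.

Call it **overfit** if $L\le\frac12|Y|^2-c_1d$, where $c_1\in(0,1/4]$ is a constant fixed in Lemma A.5. In that case
$$\langle Y_N,F_N\rangle\ge c_1d-\tfrac12|y_0|^2\ge c_1d/2 .$$
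Hence $|F_N|\ge c_1\sqrt d/4$, and (3) gives a risk of at least $c_1^2d/(64S)\ge1$.

It therefore suffices to show that the network is silent or overfit at every time. Put $\omega_t=\omega e^{-\lambda t}$.

**Lemma A.2 (the signal is slow).** *For all $t$, $|F_0(t)|\le C\varepsilon d^2\,t(\omega^2+t)$. If $\lambda>0$, then also*
$$|F_0(t)|\le3d^{-3/2}+C\varepsilon d^4\big(\omega_t^2/\lambda+1/\lambda^2\big).$$

*Proof.* Lemma A.1(b) gives $|W|^2+\|A\|^2\le Cd(\omega_t^2+\min(t,1/\lambda))$. Differentiating $F_0=\varepsilon\pi_0AH_0$ with (4), we obtain
$$\tfrac d{dt}|F_0|\le-2\lambda|F_0|+C\varepsilon d^{3/2}\big(\omega_t^2+\min(t,1/\lambda)\big).$$
Integration from $0$ gives the first bound. For the second, integrate from $t'=\max(0,t-\lambda^{-1}\log d)$. On $[t',t]$ we have $\omega_s^2\le d^2\omega_t^2$. Either $F_0(t')=0$, or its contribution is at most $2|Y|d^{-2}\le3d^{-3/2}$. ∎

**Lemma A.3 (large initialization).** *If $\omega^2\ge d^3\max(1,\lambda)$, the network is silent or overfit at every time.*

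*Proof.* Let $\theta=(A,W)$ and $E(t)=|e^{\lambda t}\theta(t)-\theta(0)|/\omega$. Then $\dot E\le\sqrt G/\omega_t$. We claim that every $Z\in\mathbb R^{K\times D}$ whose column $0$ vanishes satisfies
$$\langle R,Z\rangle\le C\big(\sqrt G\,|Z|/\omega_t+|R|\,\|Z\|\,E\big). \tag{6}$$

If $\beta\ge\alpha$, put $B=ZX^{-1}(e^{-\lambda t}H(0))^+$. By (5), $|B|\le C|Z|/\omega_t$ and $\|B\|\le C\|Z\|/\omega_t$. Thus $|BHX-Z|\le C\|Z\|E$, while $\langle R,BHX\rangle\le\sqrt G|B|$.

If $\alpha>\beta$, put $B=(e^{-\lambda t}A(0))^+ZX^{-1}$, which obeys the same norm bounds. Now $|ABX-Z|\le C\|Z\|E$ and $\langle R,ABX\rangle\le\sqrt G|B|/\mu$. This proves (6).

*Step 1: the noise is fitted quickly.* Let $t_0=d/\omega^2$. The network is silent on $[0,t_0]$ by Lemma A.2. Lemma A.1(a) gives $\int_0^{t_0}G\le2d$. Hence $E^2\le4d^2/\omega^4$ on this interval, and $G(t_1)\le2\omega^2$ for some $t_1\le t_0$.

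Apply (6) at $t_1$ with $Z=[0,R_N]$. This gives $|R_N|\le C$, so $L(t_1)\le CS$.

*Step 2: it stays fitted while the weights decay.* Let $p(t)=\sqrt\lambda\,\omega_t$. Let $t_2$ be the first time $t\ge t_1$ at which $p\le1/20$ or $\omega_t^2\le d\lambda$. Use (6) with $Z=[0,Y_N]$ in the identity $\dot L=-G+2\lambda(\langle R,Y\rangle-|R|^2)$. On $[t_1,t_2)$, Young's inequality gives
$$\dot L\le-G/2-2\lambda L+C_0\lambda(S+E^2)$$
for a constant $C_0$. Moreover,
$$\tfrac d{dt}(pE^2)\le-\lambda pE^2+2E\sqrt{\lambda G}\le-\lambda pE^2+G/2+2\lambda E^2 .$$
So $\Lambda=L+pE^2$ satisfies $\Lambda(t_1)\le CS$ and
$$\dot\Lambda\le-2\lambda L+\lambda(C_0+2-p)E^2+C_0\lambda S .$$
While $p\ge2(C_0+2)$, this gives $\dot\Lambda\le-\lambda\Lambda/2+C_0\lambda S$. The rest of $[t_1,t_2]$ has length at most $C/\lambda$, and there $\dot\Lambda\le C\lambda(\Lambda+S)$. Therefore $\Lambda\le CS$ on $[t_1,t_2]$, and the network is overfit on this interval.

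*Step 3: after $t_2$.* Suppose that $p(t_2)\le1/20$. By (5), at time $t_2$,
$$\mathcal E\le L+p^2(4D+E^2)\le D/100+CS\le d/10 .$$
By Lemma A.1(c), the network remains overfit.

Otherwise $1/400<\lambda\omega_{t_2}^2\le d\lambda^2$. For $t\ge t_2$ we then have $\omega_t^2/\lambda\le d$ and $\lambda^{-2}\le400d$. By Lemma A.2, the network remains silent. ∎

For smaller initializations we use a mean-field system. Let $a(0)\sim\mathcal N(0,\alpha^2I_d)$ and $w(0)\sim\mathcal N(0,\beta^2I_d)$ be independent. With $\psi=\min(w,w/\mu)$ and $h=\chi(\psi)$, define
$$\dot a=\bar Rh-\lambda a,\qquad\dot\psi=\bar R^\top a-\lambda\psi,\qquad \bar F=\mathbb E[ah^\top],\qquad\bar R=I_d-\bar F. \tag{7}$$
This is a locally Lipschitz equation in $L^2$. Lemma A.1 applies with $X=Y=I_d$ and with expectations in place of sums over neurons. We write $\bar G$ for the corresponding value of $G$, and put $\rho(t)=\omega e^{(1-\lambda)t}$.

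**Lemma A.4 (the mean-field system fits the noise).** *Suppose that $\omega^2\le d^3$ and $\lambda\le1/d$. Let $t_a$ be the first time $t\ge0$ with $\rho(t)\ge1/d$. There are a constant $c_*>0$ and a time $T>t_a$ such that*
$$(1+\omega^2)(T-t_a)\le C\log d,\qquad\int_0^T\|\bar F\|\le C\log d,\qquad\tfrac12|\bar R(T)|^2\le(\tfrac12-c_*)d .$$
*In particular, $\rho(T)\le d^C$ and $T\le2\log_+(1/\omega)+C\log d$.*

*Proof.* By uniqueness, the law of the solution is invariant under permutations of the coordinates. So $\bar F$ is symmetric and has a single eigenvalue $f$ on $\mathbf 1^\perp$. Let $T$ be the first time at which $f=1/2$, possibly infinite for now. Since $|\bar R|^2\le d$, the value $r=1-f$ lies in $[1/2,2]$ up to time $T$.

For $\xi\in\mathbb R^d$, write $\tilde\xi=(\xi_1-\xi_2)/\sqrt2$. Then
$$\dot{\tilde a}=r\tilde h-\lambda\tilde a,\qquad\dot{\tilde\psi}=r\tilde a-\lambda\tilde\psi,\qquad f=\mathbb E[\tilde a\tilde h].$$
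Also, $\tilde h$ is $\tilde\psi$ times a number in $[\mu^2,1]$. Put $V=\mathbb E[\tilde a^2+\tilde\psi^2]$ and $q=\mathbb E[\tilde a\tilde\psi]$. Up to time $T$,
$$\dot V\ge-6V,\qquad\dot q\ge\tfrac{\mu^2}4V\ge\tfrac{\mu^2}2q,\qquad q(0)=0. \tag{8}$$
An exchangeable vector satisfies $\mathbb E|\xi|^2\ge(d-1)\mathbb E\tilde\xi^2$. Applying this to $\bar Rh$, $\bar Ra$ and $\dot h+\lambda h$ gives
$$\bar G\ge c\,dV,\qquad|\dot f+2\lambda f|\le C\sqrt{V\bar G/d}\le C\bar G/d. \tag{9}$$
By Lemma A.1(a), it follows that $\int_IV\le C$ for every interval $I\subset[0,T]$ of length at most $1$.

*Growth before $t_a$.* Lemma A.1(b) and $\langle\bar R,\bar F\rangle\le\operatorname{tr}\bar F$ give $\mathbb E(|a|^2+|w|^2)\le d\rho^2$. Hence $|\bar F|\le d\rho^2/2$. Together with $\bar F(0)=0$, this shows that $T>t_a$ and $|f(t_a)|\le1/d$.

Compare (7) with the free system, in which $\bar R$ is replaced by $I$. The map $(a,\psi)\mapsto(\chi(\psi),a)$ is $1$-Lipschitz. By Gronwall's inequality, the $L^2$ distance between the two systems is at most $d^{3/2}\rho^3$. At $t_a$ this distance is at most $\rho/\sqrt d$, since it is zero if $t_a=0$.

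In the free system, consider the event that $a_1(0),\psi_1(0)\ge0$ and $a_2(0),\psi_2(0)\le0$. These signs persist, and $a_1+\psi_1$ grows exactly as $e^{(1-\lambda)t}$. The free value of $V$ is therefore at least $\rho^2/64$. For large $d$, we conclude that
$$V(t_a)\ge\max(\omega,1/d)^2/100 .$$

*The time $T$.* From $\dot V\ge-6V$ and $\int_IV\le C$, we get $V(t_a)\min(1,T-t_a)\le C$. So $T-t_a\le C/\omega^2$ when $\omega$ exceeds a constant. If $T>t_a+2$, then (8) gives $q(t_a+1)\ge c/d^2$, followed by exponential growth of $q$. Since $V\ge2q$, this forces $T-t_a\le C\log d$. Together these prove the first bound.

*The integral.* Let $e$ be a unit vector in $\mathbf 1^\perp$ or parallel to $\mathbf 1$, and let $f_e$ be its eigenvalue under $\bar F$. Then
$$\tfrac d{dt}\mathbb E(e^\top a)^2\le2f_e(1-f_e)\le1-f_e^2,\qquad \mathbb E(e^\top a(t_a))^2\le1+\omega^2 .$$
Thus $\int_{t_a}^Tf_e^2\le1+\omega^2+T-t_a$. Cauchy–Schwarz gives $\int_{t_a}^T\|\bar F\|\le C\log d$. The interval $[0,t_a]$ contributes at most $1$.

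*The loss.* On $[t_a,T]$, $f$ rises from at most $1/d$ to $1/2$, and $\lambda(T-t_a)\le C(\log d)/d$. By (9), $\int_{t_a}^T\bar G\ge cd$. Lemma A.1(a) now gives the last bound. ∎

**Lemma A.5 (small or moderate initialization).** *There is a constant $C_1\ge1$ such that the following holds. If $\omega^2\le d^3$ and $\lambda\le d^{-C_1}$, then, outside a further event of probability $QK/(2m)$, the network is silent on $[0,T]$ and overfit afterwards.*

*Proof.* We use only $\lambda\le1/d$ until the last step, so the constants $C$ do not depend on $C_1$. By (2), $\delta T\le C(\log d)/Q\le1$.

*Step 1: norm bounds.* By Lemma A.1(b), the logarithmic derivative of $|W|^2+|\Pi A|^2$ is at most $2(\|YX\|-\lambda)$. Also $\|(I-\Pi)A\|\le2\alpha$. On $[0,T]$, it follows that
$$|W|^2+|\Pi A|^2+\|A\|^2\le Cd\rho^2\le d^C. \tag{10}$$
Hence $|F_0|\le\varepsilon d^C$, and the network is silent.

For a unit vector $e$, we have $\frac d{dt}|A^\top e|^2\le\frac12\|Y_N\|^2+2|y_0||F_0|\le2$. Also $\|A(t_a)\|^2\le C(1+\omega^2)$, by (5) if $t_a=0$ and by (10) otherwise. With Lemma A.4, this gives
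$$\int_0^T\|A\|^2\le C\log^2d. \tag{11}$$

*Step 2: a reference network.* For each neuron $j$, solve the two differential equations in (7) with the deterministic matrix $\bar R(t)$. Start from $a^j=\sqrt m\,U^\top A_{\cdot j}(0)$ and $\psi^j=\sqrt m\,(\Psi_{ji}(0))_{i\ge1}$. Each $(a^j,\psi^j)$ has the mean-field law, and different pairs of neurons are independent. By Lemma A.4,
$$|(a^j,\psi^j)(t)|\le d^Ce^{(1-\lambda)t}|(a^j,\psi^j)(0)| . \tag{12}$$
Define $H'=\chi(\Psi')$ and $F^\infty=[0,U\bar F]$, where
$$A'_{\cdot j}=\frac{Ua^j}{\sqrt m}+e^{-\lambda t}(I-UU^\top)A_{\cdot j}(0),\qquad\Psi'_{j\cdot}=\Big(e^{-\lambda t}\Psi_{j0}(0),\ \frac{\psi^j}{\sqrt m}\Big).$$
The pair $(A',\Psi')$ has the same initial value as $(A,\Psi)$. It solves (4) with $RX$ replaced by $B'=[0,U\bar R]$.

Let $\Xi=A'H'X-F^\infty$. The last $d$ columns of $\mathbb E[A'H']$ equal $U\bar F$, and column $0$ is multiplied by $\varepsilon\pi_0$. Independence and (12) give
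$$|\mathbb E\Xi|\le d^C(\delta+\varepsilon)\rho^2,\qquad\mathbb E|\Xi-\mathbb E\Xi|^2\le d^C\rho^4K/m .$$
We have $\int_0^T\rho^2\le\rho(T)^2\le d^C$. By Markov's inequality, for $C_\mu$ large,
$$|\Xi(T)|^2+\int_0^T|\Xi|^2/\rho^2\le Q^{-1/2} \tag{13}$$
except with probability $QK/(2m)$.

Put $B=(Y-F^\infty)X$, so that $\|B\|\le1+C\delta+2\|\bar F\|$. Column $0$ of $B-B'$ is $\varepsilon\pi_0y_0$, and its other columns have total norm at most $d^C\delta$. Column $0$ of $H'$ and the part of $A'$ perpendicular to $U$ only decay. Using (5), (12) and $|U^\top y_0|\le\delta$, we get
$$g:=|(B-B')H'^\top|+|A'^\top(B-B')|\le d^C\rho\,(\delta+\varepsilon e^{-t}). \tag{14}$$

*Step 3: stability.* Let $\Delta=(\Delta_A,\Delta_\Psi)=(A-A',\Psi-\Psi')$ and $\Delta_H=H-H'$, so that $|\Delta_H|\le|\Delta_\Psi|$. The output error is
$$\Phi=F-F^\infty=\Delta_AHX+A'\Delta_HX+\Xi .$$
Since $RX=B-\Phi X$,
$$\begin{aligned}\dot\Delta_A&=B\Delta_H^\top+(B-B')H'^\top-\Phi XH^\top-\lambda\Delta_A,\\ \dot\Delta_\Psi&=\Delta_A^\top B+A'^\top(B-B')-A^\top\Phi X-\lambda\Delta_\Psi .\end{aligned}$$
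Take inner products with $\Delta$, and substitute $\Delta_AHX=\Phi-A'\Delta_HX-\Xi$. This yields
$$\tfrac12\tfrac d{dt}|\Delta|^2\le(\|B\|-\lambda)|\Delta|^2+g|\Delta|-|\Phi|^2+|\Phi|\big(2(\|A\|+\|A'\|)|\Delta|+|\Xi|\big).$$
Maximize over $|\Phi|$ and use $\|A'\|\le\|A\|+|\Delta|$. For $J=|\Delta|^2/\rho^2$, the leading growth rate $1-\lambda$ cancels:
$$\dot J\le C\big(\delta+\|\bar F\|+\|A\|^2+\rho^2J\big)J+2\sqrt J\,g/\rho+|\Xi|^2/\rho^2 .$$
This cancellation makes the estimate uniform as $\omega\to0$.

We have $J(0)=0$. As long as $J\le\min(1,\rho(T)^{-2})$, Gronwall's inequality with Lemma A.4, (11), (13) and (14) gives
$$J\le e^{C\log^2d}\big(\delta T+\varepsilon+Q^{-1/2}\big)\le Q^{-1/4}$$
for $C_\mu$ large. This is strictly below the assumed bound, so it holds on all of $[0,T]$. In particular, $|\Phi(T)|\le d^C\sqrt{J(T)}+|\Xi(T)|\le1$.

*Step 4: after $T$.* We have $|Y-F^\infty|^2\le|y_0|^2+(|\bar R|+\delta)^2$. Lemma A.4 therefore gives
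$$L(T)\le\tfrac12|Y|^2-c_*d+C\sqrt d .$$
By (10), we can choose $C_1$ so that $\mathcal E(T)\le L(T)+1$. Lemma A.1(c) shows that the network is overfit for all $t\ge T$, with $c_1=\min(c_*/2,1/4)$. ∎

*Proof of Theorem 3.1.* If $\omega^2\ge d^3\max(1,\lambda)$, apply Lemma A.3. Otherwise there are two cases.

- If $\lambda\le d^{-C_1}$, then $\omega^2\le d^3$, and Lemma A.5 applies.
- If $\lambda>d^{-C_1}$, then $\omega_t^2/\lambda\le d^{3+C_1}$ and $\lambda^{-2}\le d^{2C_1}$. By Lemma A.2, the network is always silent.

Choosing $C_\mu$ last, the total failure probability is at most $QK/m$. ∎

### A.4 Proof of Theorem 3.2 and Corollary 3.3

Take $b=\sqrt D$, $\nu^2=\kappa/D\le1$ and $k=\min(m/2,D)$. Then $Y$ is within $2\delta$ of $ve_0^\top+\nu[u_0,\dots,u_d]$. So $\Gamma=Y^\top Y$ satisfies
$$\|\Gamma-\nu^2I-e_0e_0^\top\|\le10\delta. \tag{15}$$
Its top eigenvalue is at least $1+\nu^2-10\delta$, and the others are at most $\nu^2+10\delta$. Since $A(0)=0$, paired neurons remain identical, so $\operatorname{rank}F\le k$. Since $\lambda=0$, the gain $|Y|^2-2L$ is nondecreasing.

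*Step 1: the gain exceeds what noise alone allows.* Let $P_0$ project onto the row space of $H(0)X$. It has rank $k$ almost surely. Let $\xi$ be the direction of the first row of $W(0)$, which is uniform on the sphere. Considering that row alone gives $|P_0e_0|^2\ge\mu^2\varepsilon^2\xi_0^2/16$.

We have $\mathbb P(|\xi_0|\le s)\le s\sqrt D$. So with probability at least $1-1/(2d)$,
$$|P_0e_0|^2\ge\frac{\mu^2\varepsilon^2}{64d^2D}>20D\delta .$$
On this event, (15) gives
$$\operatorname{tr}(\Gamma P_0)>k(\nu^2+10\delta). \tag{16}$$

Put $\hat A=\beta A$, $\hat\Psi=\Psi/\beta$ and $s=\beta^2t$. Then (4) becomes
$$\partial_s\hat A=RX\chi(\hat\Psi)^\top,\qquad\partial_s\hat\Psi=\beta^{-4}\hat A^\top RX ,$$
with an initial condition that does not depend on $\beta$. At $\beta^{-4}=0$ this is linear least squares, and the gain tends to $\operatorname{tr}(\Gamma P_0)$. By continuous dependence, for all large $\beta$ the gain exceeds the right side of (16) at some finite time. The threshold on $\beta$ is random but finite. So for every sufficiently large deterministic $\tau_1$, this happens with probability at least $1-1/d$.

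*Step 2: the signal is then learned.* We have $\int_0^\infty G<\infty$, so $tG(t)\to0$ along some sequence $t\to\infty$. By Lemma A.1(b), $|A|^2+|H|^2=O(1+t)$. Hence both
$$RF^\top=\dot AA^\top\qquad\text{and}\qquad F^\top R=XH^\top\dot\Psi X^{-1}$$
tend to zero along this sequence. Since $F$ is bounded, it has a limit point with $RF^\top=0$, $F^\top R=0$ and rank at most $k$.

Let $P$ project onto the row space of this limit point. Then $F=YP$, and $P$ commutes with $\Gamma=F^\top F+R^\top R$. The limiting gain $\operatorname{tr}(\Gamma P)$ is thus a sum of at most $k$ eigenvalues of $\Gamma$. By Step 1, it must include the top one. So the limiting gain is at least $1+\nu^2-10\delta$.

*Step 3: the risk.* Now let $F$ be any limit point, and let $P$ project onto its row space. Its gain equals $\operatorname{tr}(\Gamma P)-|F-YP|^2$. By (15) and Step 2,
$$|(I-P)e_0|^2+|F-YP|^2\le k\nu^2+20k\delta .$$
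Also $|YP-ve_0^\top P|\le\nu\sqrt k+2\delta$. Therefore
$$|F-ve_0^\top|^2=|(I-P)e_0|^2+|F-ve_0^\top P|^2\le6k\nu^2+Cd\delta .$$
By (3), the risk is at most $8k\nu^2+Cd\delta\le8k\nu^2+\varepsilon$. This proves Theorem 3.2. ∎

For Corollary 3.3, note that $|F|\le2|Y|$, so the risk never exceeds $C(1+\kappa)$. Theorem 3.2 and the reverse Fatou lemma give $\mathbf{Risk}^*(m)\le Cm/d$. The hyperparameters used there satisfy (2), because $\omega$ is large.

For $m\ge dQK$, Theorem 3.1 gives $\mathbf{Risk}^*(m)\ge(1-1/d)^2\ge1-2/d$. The statements about the sampling models follow from Appendix A.1, with $\delta=0$ and $\delta=N^{-1/4}$ respectively. ∎

### A.5 Proof of Theorem 3.4

Take $\eta_1=\eta_2=1$, $\tau_2=0$ and $\tau_1=\sqrt m$, and use the reduced form with $b=\sqrt D$. With probability at least $1-k^2K^2/m-1/k$, no neuron feeds two outputs, and the first output has between $1$ and $2k$ neurons. Choose $k\ge4/\gamma$.

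On this event, the flow splits into $K$ networks with scalar output. Their labels are the rows $y^{(l)}$ of $Y$. As $n,K\to\infty$, we have in probability
$$X\to\mathrm{diag}(\varepsilon,1,\dots,1),\qquad y^{(1)}\to e_0,\qquad\max_{l>1}|y^{(l)}|\to0 .$$

For $l>1$, Lemma A.1(b) shows that the squared parameter norm of network $l$ has logarithmic derivative at most $2(|Xy^{(l)}|-\lambda)$. For fixed $\lambda>0$, all these networks therefore converge to zero, with probability tending to one.

Consider the first network. With the limiting data and $\lambda=0$, its initial gradient is almost surely nonzero, so $L(1)<L(0)$. Its initialization has one of finitely many laws, none depending on $m$. By continuous dependence, for all sufficiently small $\lambda$ and large $n,K$, we have $\mathcal E(1)<\frac12|y^{(1)}|^2$ with probability at least $1-\gamma/4$.

For this scalar network, $\Pi=1$. So $\mathcal E$ is coercive and the flow is its gradient flow. Every limit point is therefore an equilibrium of (4). It is not the origin, whose energy is $\frac12|y^{(1)}|^2$.

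Let $r\in\mathbb R^D$ be the residual at such an equilibrium. Each neuron satisfies $\lambda\psi_j=a_jXr$ and $\lambda a_j=\langle Xr,\chi(\psi_j)\rangle$, and some $a_j$ is nonzero. For that neuron,
$$\lambda^2a_j^2=\langle a_jXr,\chi(a_jXr)\rangle\ge\mu^2a_j^2|Xr|^2 .$$
Hence $|r|\le2\lambda/(\mu\varepsilon)$. By (3), the limit superior of the risk is at most $(2\lambda/(\mu\varepsilon)+o(1))^2$, where $o(1)$ tends to zero in probability as $n,K\to\infty$. Choosing $\lambda$ small and then $K_0$ large completes the proof. ∎
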